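# Short Derivations of Lyapunov Proof Rules for Polynomial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov functions reduce the stability of an ordinary differential equation (ODE) to inequalities. Tan and Platzer made this reduction syntactic for polynomial ODEs by deriving nine Lyapunov proof rules in differential dynamic logic (dL). This paper gives a shorter derivation of that family of rules. The key idea is to reason on a *shell*, the region between two distances from the target, and to ignore the dynamics inside it. This has three benefits: *i)* one four-step safety argument serves points and sets, locally and globally, *ii)* the imported liveness, Darboux, and conditional cut principles are no longer needed, and *iii)* six of the rules become stronger, because their equilibrium or invariance premise is never used.

## 1 Introduction

Lyapunov's direct method certifies stability without solving the differential equation [Lia07, Kha92]. If an energy-like function cannot increase, a solution that starts with little energy cannot reach states that require more. The method has local, global, exponential, and set versions, whose hypotheses differ in small but essential ways. A theorem prover should therefore derive them from its axioms.

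Tan and Platzer [TP21a] did so in differential dynamic logic (dL) [Pla17, PT20]. Their main result, stated across five lemmas, is that nine Lyapunov rules are derivable for polynomial ODEs. Their proof confines solutions to a neighborhood by four separate arguments. It also invokes an imported liveness rule three times and an imported Darboux rule twice. Sets need particular care, because the Lyapunov function may increase inside the target. Solutions that enter the target are handled with an invariance premise and a further axiom for conditional cuts.

This paper shows that the target need not be examined at all. A solution that escapes from near the target must cross a surrounding shell, and it cannot do so if the energy is non-increasing on the shell and higher on its outer face than on its inner face. This observation is classical [LL61, WI65]. The key insight here is that it has a symmetric four-step derivation in dL: one small lemma is applied to the inner face in backward time, and then to the outer face in forward time. Every confinement argument for a point or a set then amounts to choosing two radii and an energy level.

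Section 3 states the nine rules. Section 4 presents the lemmas from which they follow, and Section 5 compares the two proofs. Appendix A lists the axioms used, and Appendix B contains all proofs. No result proved in [TP21a] is assumed.

## 2 Background: Differential Dynamic Logic

This section fixes notation for the continuous fragment of dL [Pla17, PT20].

**Syntax and Semantics.** Terms are polynomials with rational coefficients. Throughout, $\alpha$ is the ODE $x'=f(x)$ in $n\ge1$ variables, and $\alpha^-$ is its reversal $x'=-f(x)$. Other variables are constant parameters. The Lie derivative of a term $v$ along $\alpha$ is $\dot v=\nabla v\cdot f$.

The formula $[\alpha\,\&\,Q]\phi$ says that $\phi$ holds at every state that the solution reaches without leaving $Q$. Its dual $\langle\alpha\,\&\,Q\rangle\phi$ says that $\phi$ holds at some such state. The domain $Q$ is omitted when it is *true*. Solutions need not exist for all time. Invariance is abbreviated as
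$$\operatorname{Inv}(I;\ \alpha\,\&\,Q)\ \equiv\ \forall x\,(I\to[\alpha\,\&\,Q]I).$$

The letters $I,O,P,Q,R,S$ denote formulas of first-order real arithmetic. Such a formula is called *open* or *compact* if it defines an open or compact subset of $\mathbb R^n$ for all parameter values. The closure $\overline P$ and the boundary $\partial P$ are again formulas of real arithmetic, as is the neighborhood
$$\mathcal U_r(P)\equiv\exists y\,(\lVert x-y\rVert^2<r^2\land P(y)).$$

**Proof Calculus.** Derivations use a classical sequent calculus. Real arithmetic is decidable [BCR98], and rule $\mathbb R$ proves each of its valid formulas. As in [TP21a], an $\mathbb R$ step is justified by showing that the formula is true. An assumption is *constant* if none of its free variables is changed by the ODE. Constant assumptions, such as those beginning with $\forall x$, remain available under the modalities.

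## 3 Stability and Its Proof Rules

This section recalls the specifications of [TP21a] and states the main theorem.

### 3.1 Formal Specification

Stability, convergence, and asymptotic stability are specified as follows. Stability of the origin is the case $P\equiv(x=0)$.
$$\begin{aligned}
\operatorname{Stab}(P,R)&\equiv\forall\varepsilon{>}0\,\exists\delta{>}0\,\forall x\,\big(\mathcal U_\delta(P)\to[\alpha]\,\mathcal U_\varepsilon(R)\big)\\
\operatorname{Stab}(P)&\equiv\operatorname{Stab}(P,P)\\
\operatorname{Asym}(P)&\equiv\forall\varepsilon{>}0\,\langle\alpha\rangle[\alpha]\,\mathcal U_\varepsilon(P)\\
\operatorname{AStab}(P)&\equiv\operatorname{Stab}(P)\land\exists\delta{>}0\,\forall x\,\big(\mathcal U_\delta(P)\to\operatorname{Asym}(P)\big)
\end{aligned}$$

Local and global exponential stability use a fresh variable $y$ for the decaying bound:
$$\begin{aligned}
E(a,b)&\equiv[y:=a^2\lVert x\rVert^2;\ \alpha,\,y'=-2by]\ \lVert x\rVert^2\le y\\
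\operatorname{EStab}&\equiv\exists a{>}0\,\exists b{>}0\,\exists\delta{>}0\,\forall x\,\big(\lVert x\rVert<\delta\to E(a,b)\big)\\
\operatorname{GEStab}&\equiv\exists a{>}0\,\exists b{>}0\,\forall x\,E(a,b)
\end{aligned}$$

### 3.2 Lyapunov Functions

Fix a term $v$. For positive rational constants $k_1,k_2,k_3$, abbreviate
$$H\ \equiv\ k_1^2\lVert x\rVert^2\le v\le k_2^2\lVert x\rVert^2\ \land\ \dot v\le-2k_3v.$$

**Theorem 1 (Lyapunov rules).** *For polynomial $f$ and $v$, the following nine rules are derivable in dL. They remain derivable when the underlined conditions are deleted.*

*Rules for the origin:*
$$\mathrm{Lyap}_\ge\ \ \frac{\vdash\underline{f(0)=0}\land v(0)=0\qquad\vdash\exists r{>}0\,\forall x\,(0<\lVert x\rVert\le r\to v>0\land\dot v\le0)}{\vdash\operatorname{Stab}(x=0)}$$

$$\mathrm{Lyap}_>\ \ \frac{\vdash\underline{f(0)=0}\land v(0)=0\qquad\vdash\exists r{>}0\,\forall x\,(0<\lVert x\rVert\le r\to v>0\land\dot v<0)}{\vdash\operatorname{AStab}(x=0)}$$

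$$\mathrm{Lyap}^G_>\ \ \frac{\vdash\underline{f(0)=0}\land v(0)=0\qquad x\ne0\vdash v>0\land\dot v<0\qquad\vdash\forall k\,\exists\gamma{>}0\,\forall x\,(v\le k\to\lVert x\rVert<\gamma)}{\vdash\operatorname{Stab}(x=0)\land\forall x\,\operatorname{Asym}(x=0)}$$

$$\mathrm{Lyap}_E\ \ \frac{\vdash\exists\gamma{>}0\,\forall x\,(\lVert x\rVert\le\gamma\to H)}{\vdash\operatorname{EStab}}\qquad\qquad\mathrm{Lyap}^G_E\ \ \frac{\vdash H}{\vdash\operatorname{GEStab}}$$

*Rules for compact $P$:*
$$\mathrm{SLyap}_\ge\ \ \frac{\underline{P\vdash[\alpha]P}\qquad\lnot P\vdash v>0\land\dot v\le0\qquad\partial P\vdash v\le0}{\vdash\operatorname{Stab}(P)}$$

$$\mathrm{SLyap}_>\ \ \frac{\underline{P\vdash[\alpha]P}\qquad\lnot P\vdash v>0\land\dot v<0\qquad\partial P\vdash v\le0}{\vdash\operatorname{AStab}(P)}$$

*Rules for arbitrary real arithmetic formulas $P,R$:*
$$\mathrm{SLyap}^*_\ge\ \ \frac{\underline{P\vdash[\alpha]P}\qquad\vdash\forall\varepsilon{>}0\,\exists\delta,\gamma,k\left(\begin{array}{l}0<\delta\le\gamma\le\varepsilon\ \land\ \forall x\,(\partial\,\mathcal U_\gamma(P)\to v\ge k)\ \land\\ \forall x\,(\mathcal U_\delta(P)\land\lnot P\to v<k)\ \land\\ \forall x\,(\overline{\mathcal U_\gamma(P)}\land\lnot P\to\dot v\le0)\end{array}\right)}{\vdash\operatorname{Stab}(P)}$$

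$$\mathrm{GLyap}\ \ \frac{\vdash P\to R\qquad\vdash\forall\varepsilon{>}0\,\exists\delta,\gamma,k\left(\begin{array}{l}0<\delta\le\gamma\le\varepsilon\ \land\ \forall x\,(\partial\,\mathcal U_\gamma(R)\to v\ge k)\ \land\\ \forall x\,(\mathcal U_\delta(P)\to R\lor v<k)\ \land\\ \operatorname{Inv}\big(R\lor v<k;\ \alpha\,\&\,\overline{\mathcal U_\gamma(R)}\big)\end{array}\right)}{\vdash\operatorname{Stab}(P,R)}$$

With the underlined conditions kept, these are Lemmas 6, 10, 12, 15, and 19 of [TP21a], up to notation and the placement of existential quantifiers. With them deleted, every rule except GLyap has purely arithmetical premises.

## 4 Reasoning on Shells

This section presents one safety lemma and one liveness lemma for shells, and then specializes them.

### 4.1 Mathematical Preliminaries

Let $d$ be the distance from $x$ to $P$, with $d=\infty$ if $P$ is empty. For the origin, $d=\lVert x\rVert$. Although $d$ is not a term, comparisons with it are formulas of real arithmetic. For $r>0$, the formula $d<r$ is $\mathcal U_r(P)$. For $r\ge0$, the formula $d\le r$ is $\forall s{>}r\ d<s$. The other comparisons are Boolean combinations of these.

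Let $r>0$. The following facts are used in arithmetic steps.

- The set $d>r$ is open, and its boundary lies in $d=r$.
- The set $d<r$ is open, with boundary $d=r$ and closure $d\le r$.
- If $P$ is compact, then so is $d\le r$.

They follow from continuity of the distance. For the second, note also that a point at distance $r$ is approached from within $d<r$ along the segment to a nearest point of $\overline P$.

**Definition 2 (Barrier shell).** The shell $\delta\le d\le\gamma$ is a *barrier at level $k$* if the following formula of real arithmetic holds:
$$\operatorname{Bar}(\delta,\gamma,k)\equiv 0<\delta<\gamma\land\forall x\,\Big((d=\delta\to v<k)\land(d=\gamma\to v\ge k)\land(\delta\le d\le\gamma\to\dot v\le0)\Big).$$

The definition imposes nothing on $f$ or $v$ in the region $d<\delta$.

### 4.2 Safety

An invariant that holds within a domain can be freed from that domain if it avoids the domain's boundary.

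**Lemma 3 (Localization).** *For open $O$ and any ODE $\alpha$, the following axiom is derivable.*
$$\mathrm{Loc}\qquad\forall x\,(\partial O\to\lnot I)\land\operatorname{Inv}(I;\ \alpha\,\&\,Q\land\overline O)\ \to\ \operatorname{Inv}(I\land O;\ \alpha\,\&\,Q)$$

Rule GLyap is an immediate consequence of Loc. Applying Loc once to each face of a shell gives the central lemma.

**Lemma 4 (Barrier shells are not crossed).** *For any real arithmetic formula $P$, the following axiom is derivable.*
$$\mathrm{Shell}\qquad\operatorname{Bar}(\delta,\gamma,k)\land d\le\delta\ \to\ [\alpha]\,d<\gamma$$

Intuitively, $v$ cannot decrease on the shell in backward time. A backward solution that starts in the shell with $v\ge k$ therefore cannot reach the inner face while it stays in $d\le\gamma$. Read forwards, this says that $v<k\lor d\le\delta$ is invariant within $d\le\gamma$. That formula is false on the outer face, so the outer face is never reached.

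**Example 5 (Energy increasing inside the target).** Let $x'=-x$, $P\equiv x^2\le1$, and $v=(x^2-1)^2$, so that $\dot v=-4x^2(x^2-1)$. The premises of $\mathrm{SLyap}_>$ hold. However, $v<k$ is not invariant for any $0<k<1$, because $v$ rises from $0$ towards $1$ along the solution from $x=1$. Lemma 4 is unaffected, since every shell lies outside $P$.

### 4.3 Liveness

A solution cannot stay forever in a compact shell on which $\dot v<0$. This gives convergence.

**Lemma 6 (Convergence).** *For compact $P$, the following axiom is derivable.*
$$\mathrm{Conv}\qquad\operatorname{Stab}(P)\land r>0\land\forall x\,(0<d\le r\to\dot v<0)\land[\alpha]\,d<r\ \to\ \operatorname{Asym}(P)$$

### 4.4 Specialization

**Compact Sets.** The usual sign conditions provide arbitrarily small barrier shells around a compact set. The resulting rule covers four of the nine.

**Corollary 7 (Lyapunov functions near a compact set).** *For compact $P$, the following rule is derivable.*
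$$\frac{\partial P\vdash v\le0\qquad\vdash\exists r{>}0\,\forall x\,(0<d\le r\to v>0\land\dot v\le0)}{\vdash\operatorname{Stab}(P)}$$
*So is the rule with $\dot v<0$ in the premise and $\operatorname{AStab}(P)$ in the conclusion.*

**Exponential Stability.** Once a solution is confined to a region where $H$ holds, the exponential bound follows from an integrating factor.

**Lemma 8 (Exponential decay).** *The following axiom is derivable.*
$$\mathrm{Decay}\qquad H\land[\alpha]H\ \to\ E(k_2/k_1,\,k_3)$$

**Unbounded Sets.** Axiom Shell needs no compactness and can be applied directly.

**Example 9 (Rigid body).** In the rigid body example of [TP21a], $x_2'=-qx_1x_3$ and $x_3'=px_1x_2$ for constants $p,q>0$. The target is the $x_1$-axis, so $d^2=x_2^2+x_3^2$. The term $v=px_2^2+qx_3^2$ has $\dot v=0$. Given $\varepsilon>0$, take $k=\min(p,q)\,\varepsilon^2$ and any $\delta>0$ with $\max(p,q)\,\delta^2<k$. Then $\operatorname{Bar}(\delta,\varepsilon,k)$ holds, so the axis is stable. No proof of its invariance is required.

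## 5 Comparison of the Derivations

This section compares the reasoning about ODEs in the two proofs.

| Task | Tan and Platzer [TP21a] | This paper |
|---|---|---|
| Confinement near a point or set | Separate arguments for $\mathrm{Lyap}_\ge$, $\mathrm{Lyap}_E$, $\mathrm{Lyap}^G_>$, and $\mathrm{SLyap}^*_\ge$ | Lemma 4 |
| Behavior on the target | Premise $f(0)=0$, or invariance of $P$ with the conditional cut axiom DCC | Not examined |
| Convergence | Three applications of the imported liveness rule $\mathrm{SP}_c$, after a separate reformulation of attractivity | Lemma 6, from one differential invariant and bounded ghosts |
| Exponential bound | Two applications of the imported Darboux rule | Lemma 8, from one ghost |

The only principle that the new proof calls on directly and that plays no corresponding part in [TP21a] is time reversal. It is used once, and it already belongs to the axiomatization [PT20] on which that paper builds.

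The saving concerns the family of rules as a whole. The derivation of GLyap is essentially that of Tan and Platzer, and $\mathrm{Lyap}_\ge$ on its own can be derived without reversal, as they do. The derivations given here have not been machine-checked.

## 6 Related Work

**Classical Stability Theory.** Comparing a Lyapunov function on the two faces of an annulus is standard in the study of boundedness, practical stability, and finite-time stability [LL61, WI65, Yos66]. The compactness argument behind Lemma 6 is also standard [Kha92]. No novelty is claimed for these analytic facts. The contribution is the syntactic derivation of Shell and the reduction of the Lyapunov rules to it.

**Deductive Verification of Stability.** The specifications and the nine rules are due to Tan and Platzer [TP21a], whose derivations are the simplest earlier ones known to the author. Lemma 3 isolates their use of enclosure in GLyap. The first step of Lemma 6 is their observation that, under stability, it suffices to reach every neighborhood of the target. The rest of Lemma 6 specializes their method of proving existence and liveness with a clock and bounded ghosts [TP21b]. A similar bound, linear in time, appears in the loop invariants for switched systems of Tan, Mitsch, and Platzer [TMP22].

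The integrating factor in Lemma 8 adapts Platzer and Tan's derivation of Darboux inequalities [PT20]. Reflection comes from the same work, and backward flows also underlie the invariance axiomatization of Panja and Platzer [PP26]. The completeness theorems of those papers are not used here.

**Stability in Proof Assistants.** Doll and Shames [DS26] treat points and compact sets together in Lean using filters. Their theorem assumes a function that vanishes exactly on the target and is non-increasing along a given flow map. Affeldt et al. [ABIT26] formalize Lyapunov's theorem in Rocq. Both developments reason about solutions directly, so they do not establish derivability in dL.

## 7 Conclusion

This paper derives the nine Lyapunov rules of Tan and Platzer for polynomial ODEs from four short lemmas. Reasoning on shells treats points and sets alike and shows that the equilibrium and invariance premises are redundant. A natural next step is to implement Shell as a prover tactic.

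## A Proof Calculus

This appendix states the published principles used in Appendix B [Pla17, PT20, TP21b].

First-order reasoning, the duality $\langle\alpha\rangle\phi\leftrightarrow\lnot[\alpha]\lnot\phi$, the axioms for assignment and sequential composition, and reordering of the equations of an ODE are used without comment. The label M denotes monotonicity: if $Q,\psi\vdash\phi$, then $[\alpha\,\&\,Q]\psi$ yields $[\alpha\,\&\,Q]\phi$, and likewise for diamonds. It also covers conjoining two postconditions of the same box.

**Differential invariants, cuts, and enclosure.** In dI, Lie derivatives are taken along the ODE in the conclusion. In Enc, the formula $O$ is open.
$$\mathrm{dI}\ \ \frac{Q\vdash\dot p\ge\dot q}{\Gamma,\,p\ge q\vdash[\alpha\,\&\,Q]\,p\ge q}\qquad\quad\mathrm{dC}\ \ \frac{\Gamma\vdash[\alpha\,\&\,Q]R\qquad\Gamma\vdash[\alpha\,\&\,Q\land R]\phi}{\Gamma\vdash[\alpha\,\&\,Q]\phi}$$

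$$\mathrm{Enc}\ \ \frac{\Gamma\vdash O\qquad\Gamma\vdash[\alpha\,\&\,Q\land\overline O]\,O}{\Gamma\vdash[\alpha\,\&\,Q]\,O}$$

**Ghosts and time.** In DG, the variable $z$ does not occur in $\alpha,p,q,R$, and $\exists z$ may be replaced by $\forall z$. The bounded ghost axiom BDG is needed only in the instance below, where $t$ does not occur in $\alpha$ and $c,\tau$ are constant. Axiom TEx follows by solving $t'=1$.
$$\begin{array}{ll}
\mathrm{DG}&[\alpha]R\leftrightarrow\exists z\,[\alpha,\,z'=pz+q]R\\[2pt]
\mathrm{BDG}&[\alpha,\,t'=1]\,\lVert x\rVert^2\le c\ \to\ \big([t'=1]\,t\le\tau\leftrightarrow[\alpha,\,t'=1]\,t\le\tau\big)\\[2pt]
\mathrm{TEx}&\forall\tau\,\langle t'=1\rangle\,t>\tau
\end{array}$$

**Reflection.** A formula is invariant exactly when its negation is invariant in backward time:
$$\mathrm{rfl}\qquad\operatorname{Inv}(I;\ \alpha\,\&\,Q)\leftrightarrow\operatorname{Inv}(\lnot I;\ \alpha^-\,\&\,Q).$$
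This is a direct consequence of the differential adjoint axiom of [PT20],
$$\langle x'=f(x)\,\&\,Q(x)\rangle\,x=y\ \leftrightarrow\ \langle y'=-f(y)\,\&\,Q(y)\rangle\,y=x.$$
To see this, negate both sides of rfl, name each final state by an existential quantifier, and move that quantifier out of the diamond with the Barcan axiom. Up to renaming, both sides become $\exists x\,\exists y\,(I(x)\land\lnot I(y)\land D)$, where $D$ is the respective side of the adjoint axiom.

## B Proofs

This appendix proves the results of Section 4 and then Theorem 1. Derivations are read downwards, with the hypotheses of each axiom as standing assumptions. To *choose* a real number means to cut in an existential formula, proved from the assumptions by $\mathbb R$, and to Skolemize it.

### B.1 Proofs for Reasoning on Shells

**Proof of Lemma 3.** Since $\overline O\to O\lor\partial O$, the first hypothesis gives $\forall x\,(I\land\overline O\to O)$. Assume $I\land O$ initially.
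$$\begin{array}{lll}
1.&[\alpha\,\&\,Q\land\overline O]\,(I\land O)&\text{second hypothesis, M}\\
2.&[\alpha\,\&\,Q]\,O&\text{1, M, Enc}\\
3.&[\alpha\,\&\,Q]\,(I\land O)&\text{dC with }\overline O\text{, from 2, M, and 1}
\end{array}$$
∎

**Proof of Lemma 4.** Consider the open formulas $O_1\equiv d>\delta$ and $O_2\equiv d<\gamma$, and put $J\equiv v\ge k\land O_1$.
$$\begin{array}{lll}
1.&\operatorname{Inv}(v\ge k;\ \alpha^-\,\&\,\overline{O_2}\land\overline{O_1})&\text{dI}\\
2.&\operatorname{Inv}(J;\ \alpha^-\,\&\,\overline{O_2})&\text{1, Loc with }O_1\\
3.&\operatorname{Inv}(\lnot J;\ \alpha\,\&\,\overline{O_2})&\text{2, rfl}\\
4.&\operatorname{Inv}(\lnot J\land O_2;\ \alpha)&\text{3, Loc with }O_2
\end{array}$$
Each of the three implications in $\operatorname{Bar}(\delta,\gamma,k)$ is used once.

- In line 1, the domain implies $\delta\le d\le\gamma$, where the Lie derivative of $v$ along $\alpha^-$ is $-\dot v\ge0$.
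- In line 2, $\partial O_1$ implies $d=\delta$, hence $v<k$.
- In line 4, $\partial O_2$ implies $d=\gamma>\delta$ and $v\ge k$, hence $J$.

Finally, $d\le\delta$ implies $\lnot J\land O_2$, so line 4 and M give $[\alpha]\,d<\gamma$. ∎

**Proof of Lemma 6.** Fix $\varepsilon>0$. Stability supplies $\delta>0$ with $\forall x\,(d<\delta\to[\alpha]\,d<\varepsilon)$. This assumption is constant, so by M it suffices to derive $\langle\alpha\rangle\,d<\delta$.

Assume its negation $[\alpha]\,d\ge\delta$. Together with $[\alpha]\,d<r$, this gives $[\alpha]S$ for the compact shell $S\equiv\delta\le d\le r$, on which $\dot v<0$. By the extreme value theorem, choose $c>0$ with
$$\forall x\,\big(S\to\lVert x\rVert^2\le c\ \land\ v\ge-c\ \land\ 1+c\,\dot v\le0\big).$$
Introduce a fresh variable $t$ with initial value $t=-cv$.
$$\begin{array}{lll}
1.&[\alpha,\,t'=1]\,S&\text{DG, universal form}\\
2.&[\alpha,\,t'=1\,\&\,S]\ t+cv\le0&\text{dI}\\
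3.&[\alpha,\,t'=1]\,(\lVert x\rVert^2\le c\land t\le c^2)&\text{2, M, then dC with 1}\\
4.&[t'=1]\ t\le c^2&\text{3, M, BDG}
\end{array}$$
Line 4 contradicts TEx. ∎

**Proof of Corollary 7.** Take $r$ from the second premise. Given $\varepsilon>0$, choose $\gamma=\min(\varepsilon,r)$. The following argument shows that $\exists\delta\,\exists k\,\operatorname{Bar}(\delta,\gamma,k)$ follows from the premises in real arithmetic.

The function $v$ is positive on the compact set $d=\gamma$, so $v\ge k$ there for some $k>0$. It is uniformly continuous on the compact set $d\le\gamma$. Hence there is $0<\delta<\gamma$ such that $v$ differs by less than $k$ between any two points of this set at distance at most $\delta$. A point $x$ with $d=\delta$ has a nearest point $y$ in $P$, and $y$ lies on $\partial P$. Thus $v(x)<v(y)+k\le k$. The second premise also gives $\dot v\le0$ on the shell.

Now Shell and M give $\forall x\,(d<\delta\to[\alpha]\,d<\varepsilon)$, which proves $\operatorname{Stab}(P)$.

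In the strict case, instantiate stability with $\varepsilon=r$ to obtain $\delta>0$ with $\forall x\,(d<\delta\to[\alpha]\,d<r)$. Then Conv gives $\forall x\,(d<\delta\to\operatorname{Asym}(P))$. ∎

**Proof of Lemma 8.** After the assignment in $E(k_2/k_1,k_3)$, the initial state satisfies $k_1^2y=k_2^2\lVert x\rVert^2\ge v$. By DG, it suffices to derive $[\beta]\,\lVert x\rVert^2\le y$ for
$$\beta\ \equiv\ \alpha,\ y'=-2k_3y,\ z'=k_3z,$$
with a fresh variable $z$ that initially equals $1$.
$$\begin{array}{lll}
1.&[\beta]\,H&\text{from }[\alpha]H\text{ by DG, universal form}\\
2.&[\beta\,\&\,H]\ z^2\ge1&\text{dI, with derivative }2k_3z^2\ge0\\
3.&[\beta\,\&\,H]\ z^2(k_1^2y-v)\ge0&\text{dI, with derivative }z^2(-2k_3v-\dot v)\ge0\\
4.&[\beta]\ \lVert x\rVert^2\le y&\text{2, 3, M, then dC with 1}
\end{array}$$
Line 4 uses $k_1^2\lVert x\rVert^2\le v\le k_1^2y$. ∎

### B.2 Proofs for the Lyapunov Rules

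**Proof of Theorem 1.** None of the cases uses an underlined condition.

*Rules $\mathrm{Lyap}_\ge$ and $\mathrm{Lyap}_>$.* Apply Corollary 7 to $P\equiv(x=0)$, whose boundary is $x=0$.

*Rules $\mathrm{SLyap}_\ge$ and $\mathrm{SLyap}_>$.* Apply Corollary 7 with $r=1$, noting that $d>0$ implies $\lnot P$.

*Rule $\mathrm{SLyap}^*_\ge$.* Given $\varepsilon>0$, the witnesses $\delta,\gamma,k$ of the premise satisfy $\operatorname{Bar}(\delta/2,\gamma,k)$. Since $\gamma\le\varepsilon$, Shell and M show that $\delta/2$ witnesses stability.

*Rule $\mathrm{Lyap}^G_>$.* Stability follows from $\mathrm{Lyap}_\ge$. Given an initial state $x$, choose $\delta>\lVert x\rVert$, and choose $k$ above the maximum of $v$ on the sphere of radius $\delta$. The third premise supplies $\gamma$ such that $v\le k$ implies $\lVert x\rVert<\gamma$. Hence $\delta<\gamma$, and $v>k$ on the sphere of radius $\gamma$. With the second premise, this gives $\operatorname{Bar}(\delta,\gamma,k)$. Shell yields $[\alpha]\,\lVert x\rVert<\gamma$, and Conv yields $\operatorname{Asym}(x=0)$.

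*Rule $\mathrm{Lyap}^G_E$.* The premise gives both $H$ and $[\alpha]H$, so Decay applies.

*Rule $\mathrm{Lyap}_E$.* Take $\gamma$ from the premise, which also forces $k_1\le k_2$. Given an initial state with $\lVert x\rVert<k_1\gamma/k_2$, choose $\delta$ with $\lVert x\rVert<\delta<k_1\gamma/k_2\le\gamma$. Formula $H$ gives $v\le k_2^2\delta^2<k_1^2\gamma^2$ on the inner sphere, $v\ge k_1^2\gamma^2$ on the outer sphere, and $\dot v\le-2k_3v\le0$ between them. Thus $\operatorname{Bar}(\delta,\gamma,k_1^2\gamma^2)$ holds. Shell and M give $[\alpha]H$, and $H$ holds initially. Decay therefore proves $\operatorname{EStab}$ with $a=k_2/k_1$, $b=k_3$, and radius $k_1\gamma/k_2$, the same constants as in [TP21a].

*Rule GLyap.* Given $\varepsilon>0$, take $\delta,\gamma,k$ from the second premise. Put $I\equiv R\lor v<k$ and $O\equiv\mathcal U_\gamma(R)$. On $\partial O$, both $\lnot R$ and $v\ge k$ hold, so Loc gives $\operatorname{Inv}(I\land O;\ \alpha)$. The formula $\mathcal U_\delta(P)$ implies $I$ by the premise, and it implies $O$ because $P\to R$ and $\delta\le\gamma$. Since $O$ implies $\mathcal U_\varepsilon(R)$, rule M gives $\forall x\,(\mathcal U_\delta(P)\to[\alpha]\,\mathcal U_\varepsilon(R))$. ∎
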